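# The Dimension Dependence of a Noninterior Path-Following Method Is NP-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one can tell, from the $n\times n$ matrix $M$ of a linear complementarity problem, how the complexity of the Burke–Xu noninterior path-following method depends on $n$. Let $T(M)$ be the number of iterations needed to halve the smoothing parameter, in the worst case over all right-hand sides and all starting points in the neighborhood of width $\beta=4$. For every $\epsilon\in(0,1)$, there are constants $t,K>1$ such that, among symmetric matrices with eigenvalues $t$ and $1/t$, it is NP-hard to distinguish

$$T(M)\le K\qquad\text{from}\qquad T(M)\ge n^{1-\epsilon}.$$

In particular, the known $\mathcal O(n)$ bound for such matrices is attained up to a factor $n^\epsilon$. The same gap holds for the reciprocal of the constant $l(M)$ in the P-matrix complexity bound. For the best constant in the max-norm error bound, the gap is $K$ against $n^{1/2-\epsilon}$. All three exponents are optimal. For general matrices, it is NP-hard to distinguish P-matrices with $l(M)\ge 1/196$ from matrices that are not $P_0$.

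**Key Words.** Linear complementarity, noninterior path-following methods, error bounds, hardness of approximation.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for a pair $(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0.$$

Burke and Xu (Ref. 1) analyzed a noninterior path-following method for this problem. It halves its smoothing parameter in $\mathcal O(C_1^2)$ iterations if $M$ is a P-matrix, and in $\mathcal O(C_2^2)$ iterations if $M$ is symmetric positive definite, where

$$C_1=1+1/l(M),\qquad C_2=1+\sqrt n/\lambda_*,\qquad \lambda_*=\min\{\lambda_{\min}(M),1/\lambda_{\max}(M)\}.$$

Here, $l(M)$ is the least Mathias–Pang constant (Ref. 2) of a principal pivotal transform of $M$. Burke and Xu point out that the first bound conceals the role of the dimension, and they leave the comparison of the two bounds open.

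We ask whether any efficient examination of $M$ can reveal that role. Unless P = NP, none can, even when the eigenvalues are restricted to two suitable constants. For such matrices, the worst-case iteration count lies between a constant and $\mathcal O(n)$, and we show that it is NP-hard to distinguish a constant from $n^{1-\epsilon}$. The result also settles the comparison of the two bounds. For every symmetric positive-definite matrix,

$$n^{-1/2}\le C_1/C_2\le n^{1/2},$$

and it is NP-hard to decide, up to a factor $n^\epsilon$, at which end of this range the ratio lies.

The closest earlier hardness results are the following. Coxson (Ref. 3), building on Poljak and Rohn (Ref. 4), proved that recognizing P-matrices is co-NP-complete. Zamani and Hladík (Ref. 5) proved that it is NP-hard to compute the max-norm error constant of an absolute value equation. Li, Liu, and You (Ref. 6) proved APX-hardness for Lipschitz constants of parametric quadratic programs. Tunçel (Ref. 7), following Khachiyan, obtained an exponential gap for the Vavasis–Ye condition measure, on instances where that measure can be exponentially large. Our gaps hold at bounded condition number, have the optimal exponent, and apply to the actual number of iterations.

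The iteration lower bound concerns the method of Ref. 1 with a worst-case starting point. It does not say that the problems are difficult for other methods. In particular, it is consistent with the polynomial bound of Dai, Diao, Liu, and Zhang (Ref. 8) for a different smoothing Newton method, and with the interior-point bounds of Ma, Végh, and Vladu (Ref. 9).

Our matrices describe a chain of electrical networks, each encoding the same system of equations modulo 2. Depending on how many equations can be satisfied, a link either can amplify a signal or must attenuate it. Three ingredients are borrowed:

- The initial gap is due to Håstad (Ref. 10).
- Folding a path repeatedly, with geometrically varying numbers of repeated rows, is the idea of the redundant Klee–Minty cubes of Deza, Nematollahi, and Terlaky (Ref. 11).
- Lemma 6.2 is an elementary instance of the stability of entropy for interval maps (Ref. 12).

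Section 2 describes the algorithm and its constants, and Section 3 constructs the matrices. Sections 4 and 5 estimate the constants in the two cases. Section 6 bounds the number of iterations from below. The hardness theorems are stated in Section 7 for positive-definite matrices and in Section 8 for P-matrices. Norms without a subscript are $\infty$-norms.

## 2. Algorithm and Its Constants

Let $\Phi_\mu(x,y)$ have the components $\phi_\mu(x_i,y_i)$, where

$$\phi_\mu(a,b)=a+b-\sqrt{(a-b)^2+4\mu^2}$$

is the Chen–Harker–Kanzow–Smale function. Put $\operatorname{res}(x,y)=\|\min\{x,y\}\|$. Since $\phi_0=2\min$ and $|\phi_\mu-\phi_{\mu'}|\le2|\mu-\mu'|$,

$$\operatorname{res}(x,y)\le\mu\ \Longrightarrow\ \|\Phi_\mu(x,y)\|\le4\mu\ \Longrightarrow\ \operatorname{res}(x,y)\le3\mu. \tag{1}$$

Fix $\sigma_1,\alpha_1,\alpha_2\in(0,1)$ and $\sigma_2\in(0,1]$.

**Algorithm 2.1.** See Ref. 1, Algorithm 3.1, with $\beta=4$.

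Step 0. Take $\mu_0>0$ and $y^0=Mx^0+q$ with $\|\Phi_{\mu_0}(x^0,y^0)\|\le4\mu_0$.

Step 1. Compute the Newton direction $(\Delta x^k,\Delta y^k)$ at $(x^k,y^k)$ for the system $y=Mx+q$, $\Phi_{\mu_k}(x,y)=0$.

Step 2. Set $(x^{k+1},y^{k+1})=(x^k,y^k)+\lambda_k(\Delta x^k,\Delta y^k)$. Here, $\lambda_k=0$ if $\Phi_{\mu_k}(x^k,y^k)=0$. Otherwise, $\lambda_k$ is the largest of $1,\alpha_1,\alpha_1^2,\dots$ for which

$$\|\Phi_{\mu_k}(x^{k+1},y^{k+1})\|\le(1-\sigma_1\lambda_k)\|\Phi_{\mu_k}(x^k,y^k)\|.$$

Step 3. Set $\mu_{k+1}=(1-\sigma_2\gamma_k)\mu_k$, where $\gamma_k$ is the largest of $1,\alpha_2,\alpha_2^2,\dots$ for which $\|\Phi_{\mu_{k+1}}(x^{k+1},y^{k+1})\|\le4\mu_{k+1}$. Repeat from Step 1.

Let $M$ be a P-matrix. Define $T(M)$ as the supremum, over all $q$ and all choices in Step 0, of the first index $k$ with $\mu_k\le\mu_0/2$.

The Newton equations have the form

$$v=Mu,\qquad (I+D)u+(I-D)v=z, \tag{2}$$

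with $D$ diagonal and $\|D\|<1$. Every such $D$ occurs on the central path for some $q$. Let $C(M)$ be the least constant such that (2) implies $\|(u,v)\|\le C(M)\|z\|$ for all these $D$.

**Theorem 2.1.** See Ref. 1, Theorem 3.2 and Lemma 5.1. For every P-matrix, $T(M)=\mathcal O(1+C(M)^2)$. If $M$ is symmetric positive definite, then $C(M)\le C_2$.

The Mathias–Pang constant is

$$l_0(M)=\min_{\|u\|=1}\max_i u_i(Mu)_i,$$

and $l(M)$ is the minimum of $l_0$ over the $2^n$ principal pivotal transforms of $M$. Let $h(u,v)$ be the largest, over $i$, of the distances from $0$ to the interval with endpoints $u_i$ and $v_i$.

**Lemma 2.1.** Let $M$ be a P-matrix, and let $(u,v)$ range over the nonzero pairs with $v=Mu$.

(i) $l(M)=\min\,[\max_iu_iv_i/\|(u,v)\|^2]=\min\{l_0(M),l_0(M^{-1})\}$.

(ii) $2C(M)=\sup\|(u,v)\|/h(u,v)$. This is also the least $c$ such that

$$\|(x,y)-(x^*,y^*)\|\le c\operatorname{res}(x,y)$$

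for all $q$ and all $y=Mx+q$, where $(x^*,y^*)$ solves LCP$(q,M)$.

(iii) $2C(M)\le1/l(M)\le4C(M)^2$.

(iv) If $M$ is symmetric positive definite, then $1/\lambda_*\le2C(M)\le 1/l(M)\le n/\lambda_*$.

**Proof.**

(i) A pivot interchanges some $u_i$ with the corresponding $v_i$ and preserves every product $u_iv_i$. The largest norm of a vector obtained by selecting one of $u_i,v_i$ for each $i$ is $\max\{\|u\|,\|v\|\}$.

(ii) The infimum of $\|z\|$ over $D$ in (2) is $2h(u,v)$. Next, let $(u,v)=(x-x^*,y-y^*)$. As in Chen and Xiang (Ref. 13), $\min\{x_i,y_i\}$ lies between $u_i$ and $v_i$. Hence,

$$h(x-x^*,y-y^*)\le\operatorname{res}(x,y). \tag{3}$$

For fixed $(u,v)$, the number $\min\{x_i^*+u_i,y_i^*+v_i\}$ takes every value between $u_i$ and $v_i$ as $(x_i^*,y_i^*)$ runs over the complementary pairs. So, equality holds in (3) for some $q$.

(iii) Use $h(u,v)^2\le\max_iu_iv_i\le h(u,v)\|(u,v)\|$.

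(iv) Since $h(u,v)\le\min\{\|u\|,\|v\|\}$, we have $2C(M)\ge\max\{\|M\|,\|M^{-1}\|\}\ge1/\lambda_*$. Also, $\max_iu_iv_i\ge u^Tv/n\ge\lambda_*\|(u,v)\|^2/n$. □

If $I+M$ is nonsingular, put $N=(I-M)(I+M)^{-1}$. For $v=Mu$ and $r=u+v$,

$$Nr=u-v,\qquad 4u_iv_i=r_i^2-(Nr)_i^2. \tag{4}$$

For a P-matrix, choose $r\in\{\pm1\}^n$ with $\|Nr\|=\|N\|$. Then $\|(u,v)\|=(1+\|N\|)/2$, and Lemma 2.1(i) gives

$$\|N\|\le l(M)^{-1/2}-1. \tag{5}$$

## 3. Construction of the Matrices

Consider a system $E$ of $p$ equations modulo 2, each in two distinct variables from a set $V$. Repeated equations are allowed. With each $e\in E$, associate a linear form

$$A_e(\xi)=\sum_\nu A_{e\nu}\xi_\nu=(\xi_{\nu'}\pm\xi_{\nu''})/2,$$

so that, for $a\in\{\pm1\}^V$, the number $|A_e(a)|$ is $1$ if $a$ satisfies $e$ and $0$ otherwise. Let $d_\nu\ge1$ be the number of equations containing $\nu$; thus, $\sum_\nu d_\nu=2p$. Averages over $e\in E$ are denoted by $\langle\cdot\rangle$. Put

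$$c_0=0.688,\qquad c_1=0.749.$$

Call the system *low* if no assignment satisfies more than $c_0p$ equations, and *high* if some assignment satisfies at least $c_1p$.

**Theorem 3.1.** See Ref. 10; see also Ref. 14, Section 1.5. For every $\eta>0$, it is NP-hard to distinguish systems in which a fraction $3/4-\eta$ of the equations can be satisfied from systems in which at most a fraction $11/16+\eta$ can. In particular, it is NP-hard to distinguish high systems from low ones.

By convexity, a low system satisfies

$$\langle|A_e(\xi)|\rangle\le c_0\|\xi\|,\qquad \xi\in\mathbb R^V. \tag{6}$$

We repeat each equation 2000 times, so that $c_1p$ and the number of equations satisfied by any assignment are even integers. A high system then has an assignment $a$, signs $b\in\{\pm1\}^E$, and a set $E_1$ of exactly $c_1p$ equations such that

$$b_eA_e(a)=1\quad(e\in E_1),\qquad\sum_{e\notin E_1}b_eA_e(a)=0. \tag{7}$$

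The construction uses an integer $H\ge1$ and rationals $t>1$, $\theta\in(1,c_1/c_0)$, and $\rho>\theta$. Set

$$\omega=(t^2-1)/(t^2+1),\qquad\Lambda=\theta/(c_1\omega^2).$$

There are $L\ge2$ levels, numbered $j=0,\dots,L-1$. Level $j$ has the unknowns $\xi^j\in\mathbb R^V$ and $\zeta^j\in\mathbb R^E$, and $w$ is the vector of all unknowns. Define

$$s_0=0,\qquad s_{j+1}=\Lambda\langle\zeta^j_e\rangle.$$

The *branches* of level $j$ are the following pairs of linear forms in $w$:

$$\xi^j_\nu\mp s_j\quad(\nu\in V,\ \text{each pair taken }Hd_\nu\text{ times}),\qquad\zeta^j_e\mp A_e(\xi^j)\quad(e\in E).$$

Put

$$W_j=\rho^{2(L-j)},\qquad R_j=\lceil\rho^{L-j}\rceil,\qquad\varsigma_j=\rho^{L-j}/R_j\in[1/2,1].$$

For each branch of level $j$, let the matrix $B$ have $R_j^2$ rows, each equal to $\varsigma_j$ times that form. Note that $R_j^2\varsigma_j^2=W_j$. The sum of a pair of branches is $2\xi^j_\nu$ or $2\zeta^j_e$, so $B$ has full column rank. Let $n$ be its number of rows, let $\Pi=B(B^TB)^{-1}B^T$, and define

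$$M=t^{-1}\Pi+t(I-\Pi). \tag{8}$$

This matrix is rational and symmetric, with eigenvalues $t$ and $1/t$.

In the proofs, $K$ denotes a positive constant that may change from line to line. It may depend on the fixed parameters, but never on the system or on $L$. We have

$$p\rho^{2L}\le n\le Kp\rho^{2L}. \tag{9}$$

If $L=\mathcal O(\log p)$, then $M$ is computable in polynomial time.

We shall also drive the chain with a nonzero input. Define $\hat z$ so that $Bw-s\hat z$ is the vector obtained by evaluating the rows with $s_0=s$. Then $\|\hat z\|\le1$, and $\hat z$ is supported on the rows of the branches $\xi^0_\nu\mp s_0$.

**Lemma 3.1.** Put $U=tu-v$ and $J=u-tv$. Then $v=Mu$ if and only if $U=Bw$ for some $w$ and $B^TJ=0$. In this case, there are $g\in[1/t,t]^n$ and $z\in\mathbb R^n$ with

$$\|z\|\le t^2h(u,v),\qquad J_i=g_i(U_i-z_i).$$

Consequently, $w$ minimizes

$$\sum_ig_i\,[(Bw)_i-z_i]^2. \tag{10}$$

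**Proof.** The change of variables is invertible, with

$$u=(tU-J)/(t^2-1),\qquad v=(U-tJ)/(t^2-1). \tag{11}$$

If $v=Mu$, then $U=(t-t^{-1})\Pi u$ and $J=(1-t^2)(I-\Pi)u$. The converse follows by counting dimensions.

For each $i$, choose $\vartheta\in[0,1]$ with $|\vartheta u_i+(1-\vartheta)v_i|\le h(u,v)$. By (11),

$$(t^2-1)[\vartheta u_i+(1-\vartheta)v_i]=[\vartheta t+1-\vartheta]U_i-[\vartheta+(1-\vartheta)t]J_i.$$

Both coefficients on the right lie in $[1,t]$, and solving for $J_i$ gives $g_i$ and $z_i$. The normal equations of (10) are $B^TJ=0$. □

## 4. Dimension-Free Bound for Low Systems

Suppose that $\|z\|\le1$ in (10), and merge the rows belonging to the same branch. Up to an additive constant, (10) becomes $p\sum_jW_j\mathcal E_j(\xi^j,\zeta^j;s_j)$, where each $\mathcal E_j$ has the form

$$\mathcal E=\frac Hp\sum_\nu d_\nu\sum_\pm g^\pm_\nu(\xi_\nu\mp s-z_\nu^\pm)^2+\Big\langle\sum_\pm g_e^\pm(\zeta_e\mp A_e(\xi)-z_e^\pm)^2\Big\rangle,$$

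with $g^\pm\in[1/t,t]$ and $|z^\pm|\le2$. Let $\mathcal E^0$ be this expression with $z^\pm=0$, and define

$$Q(s,s')=\min\{\mathcal E^0(\xi,\zeta;s):\Lambda\langle\zeta_e\rangle=s'\}.$$

For the pair of branches indexed by $e$, put $G_e=g_e^++g_e^-$ and $\omega_e=(g_e^+-g_e^-)/G_e$. Then $|\omega_e|\le\omega$ and

$$\sum_\pm g_e^\pm(\zeta_e\mp A_e)^2=G_e[(\zeta_e-\omega_eA_e)^2+(1-\omega_e^2)A_e^2]. \tag{12}$$

Define $G_\nu$ and $\omega_\nu$ likewise; the same identity holds with $\xi_\nu,s$ in place of $\zeta_e,A_e$.

We use a maximum principle. Suppose that $\pi_\nu>0$, $\pi_e\ge0$, and

$$\pi_\nu(\xi_\nu-\eta_\nu)+\sum_e\pi_eA_{e\nu}A_e(\xi)=0\qquad(\nu\in V). \tag{13}$$

Then $\|\xi\|\le\|\eta\|$, because $\xi_\nu A_{e\nu}A_e(\xi)\ge0$ whenever $|\xi_\nu|=\|\xi\|$.

**Lemma 4.1.** The following statements hold for every system.

(i) $K^{-1}(s^2+s'^2)\le Q(s,s')\le K(s^2+s'^2)$. In particular,

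$$Q(s,s')=\mathcal Gs^2+(s'-\mathcal As)^2/\mathcal R$$

for some $\mathcal A\in\mathbb R$ and $\mathcal G,\mathcal R>0$.

(ii) The minimum of $\mathcal E$ subject to $\Lambda\langle\zeta_e\rangle=s'$ is $Q(s,s')$ plus an affine function whose linear coefficients are at most $K$ in absolute value.

(iii) The minimizer in (ii) satisfies $\|(\xi,\zeta)\|\le K(1+|s|+|s'|)$.

(iv) For $s=1$, the unconstrained minimum of $\mathcal E^0$ is $\mathcal G$. Its minimizer satisfies

$$\|\xi\|\le\omega,\qquad\zeta_e=\omega_eA_e(\xi),\qquad\mathcal A=\Lambda\langle\zeta_e\rangle.$$

**Proof.**

(i) We have $\mathcal E^0\ge t^{-1}(4Hs^2+2\langle\zeta_e^2\rangle)$. For the upper bound, take $\xi=0$ and $\zeta_e=s'/\Lambda$.

(ii) Write $(\xi,\zeta)$ as the constrained minimizer of $\mathcal E^0$, which is linear in $(s,s')$, plus a vector with $\langle\zeta_e\rangle=0$. The cross term in $\mathcal E^0$ vanishes, so the minimization over the second vector contributes a constant. By the Cauchy–Schwarz inequality, the linear part of $\mathcal E$ at the first vector is at most $K\sqrt{Q(s,s')}$ in absolute value.

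(iii) Put $X=1+|s|+|s'|$. The trial point in (i) shows that the minimum is at most $KX^2$. By the multiplier rule,

$$\sum_\pm g_e^\pm(\zeta_e\mp A_e(\xi)-z_e^\pm)$$

does not depend on $e$. Averaging over $e$ shows that its square is at most $2t\mathcal E$. Hence,

$$|\zeta_e-\omega_eA_e(\xi)|\le KX\qquad(e\in E).$$

By (12), stationarity with respect to $\xi$ now has the form (13), with

$$\pi_\nu=Hd_\nu G_\nu,\qquad\pi_e=G_e(1-\omega_e^2),\qquad\|\eta\|\le KX.$$

This bounds $\xi$, and therefore also $\zeta$.

(iv) By (12), $\zeta_e=\omega_eA_e(\xi)$, and (13) holds with the same $\pi_\nu,\pi_e$ and with $\eta_\nu=\omega_\nu$. The claims about $\mathcal A$ and $\mathcal G$ follow by minimizing $Q(1,s')$ over $s'$. □

**Theorem 4.1.** If the system is low, then $C(M)$, $1/l(M)$, and $T(M)$ are at most $K$.

**Proof.** Let $w$ minimize (10) with $\|z\|\le1$. By Lemma 4.1(iv) and (6), every level satisfies

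$$|\mathcal A_j|\le\Lambda\omega^2c_0=\theta c_0/c_1=:\alpha<1.$$

Let $\mathcal Q$ be the matrix of the form $\sum_jW_jQ_j(s_j,s_{j+1})$ in the variables $s_1,\dots,s_L$. By Lemma 4.1(i) and (ii),

$$(\mathcal Q^{-1})_{ii}\le K/W_i,\qquad|(\mathcal Qs)_i|\le KW_i.$$

Let $\chi$ be the $i$th column of $\mathcal Q^{-1}$, and let $j\ge i$. The entries $\chi_{j+1},\dots,\chi_L$ minimize the part of the form belonging to the levels $j,\dots,L-1$, for the given $\chi_j$. So, $\chi_{j+1}$ minimizes $(\chi_{j+1}-\mathcal A_j\chi_j)^2+Y\chi_{j+1}^2$ for some $Y\ge0$, and $|\chi_{j+1}|\le\alpha|\chi_j|$. By symmetry,

$$|(\mathcal Q^{-1})_{ij}|\le K\alpha^{|i-j|}/W_{\min\{i,j\}}.$$

Since $W_i$ decreases with $i$,

$$|s_j|\le K\sum_i\alpha^{|i-j|}\le K.$$

Lemma 4.1(iii) now gives $\|Bw\|\le K$.

By homogeneity, Lemma 3.1, and (11), we obtain $\|(u,v)\|\le Kh(u,v)$ whenever $v=Mu$. Apply Lemma 2.1 and Theorem 2.1. □

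## 5. Growth of the Constants for High Systems

Let the system be high, with $a$ and $b$ as in (7). On every level, choose

$$g_\nu^\pm=t^{\pm a_\nu},\qquad g_e^\pm=t^{\pm b_e}. \tag{14}$$

Then $G_\nu=G_e=G:=t+1/t$, $\omega_\nu=\omega a_\nu$, and $\omega_e=\omega b_e$. All levels have the same form $Q$. Put

$$\tau=\mathcal R\mathcal G/\rho^2,\qquad\Gamma=\mathcal A/(1+\tau+\sqrt\tau).$$

**Lemma 5.1.** For the weights (14),

$$|\mathcal A-\theta|\le\theta(1-\omega^2)/H,\qquad\tau\le6H\Lambda^2(1-\omega^2)/\rho^2.$$

**Proof.** The minimizer in Lemma 4.1(iv) satisfies

$$Hd_\nu(\xi_\nu-\omega a_\nu)+(1-\omega^2)\sum_eA_{e\nu}A_e(\xi)=0.$$

Since $\|\xi\|\le\omega$,

$$\|\xi-\omega a\|\le\omega(1-\omega^2)/(2H). \tag{15}$$

We have $\mathcal A=\Lambda\omega\langle b_eA_e(\xi)\rangle$, while (7) gives $\theta=\Lambda\omega\langle b_eA_e(\omega a)\rangle$. As $2c_1\ge1$, the first estimate follows.

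The trial point $\xi=\omega a$, $\zeta_e=\omega b_eA_e(\xi)$ gives $\mathcal G\le3HG(1-\omega^2)$. For $s=0$, we have

$$\mathcal E^0/G\ge2\langle A_e(\xi)^2\rangle+\langle(\zeta_e-\omega b_eA_e(\xi))^2\rangle\ge\langle\zeta_e^2\rangle/2.$$

Hence, $\mathcal R\le2\Lambda^2/G$, and the second estimate follows. □

**Theorem 5.1.** If the system is high and $0<\mathcal A\le\rho$, then

$$1/l(M)\ge1/l_0(M)\ge\Gamma^{2L}/K.$$

**Proof.** Let $w$ minimize (10) with the weights (14) and $z=\hat z$. Then $s_1,\dots,s_L$ minimize $\sum_jW_jQ(s_j,s_{j+1})$ with $s_0=1$. For a given $s_j$, write the minimum of the terms with index at least $j$ as $W_j\rho^2Y_js_j^2/\mathcal R$. Eliminating one variable at a time gives $Y_L=0$ and

$$s_{j+1}=\frac{\mathcal As_j}{1+Y_{j+1}},\qquad Y_j=\tau+\frac{\mathcal A^2}{\rho^2}\,\frac{Y_{j+1}}{1+Y_{j+1}}.$$

By backward induction, $0\le Y_j\le\tau+\sqrt\tau$. So, $s_j\ge\Gamma^j$ and $s_1\le\rho$.

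Put $U=Bw$ and $J_i=g_i(U_i-\hat z_i)$, and define $(u,v)$ by (11). Then $v=Mu$. If $\hat z_i=0$, then $u_i=0$ or $v_i=0$, according as $g_i=t$ or $g_i=1/t$. In the remaining rows, $U_i$ and $J_i$ are bounded, by Lemma 4.1(iii) applied to level 0. Thus, $\max_iu_iv_i\le K$.

The last level is unconstrained, so (15) gives $a_\nu\xi_\nu^{L-1}\ge0$. In a row of the branch $\xi^{L-1}_\nu+a_\nu s_{L-1}$, the weight is $1/t$, and

$$|u_i|=|U_i|/t\ge s_{L-1}/(2t).$$

The result follows from the definition of $l_0$. □

## 6. Lower Bound on the Number of Iterations

A large constant in an upper bound need not make the algorithm slow. We now choose $q$ so that every tenth level folds the signal. This forces one coordinate to cross the corner of the min function many times.

Throughout this section, the system is high, $H=1$, $L$ is a multiple of 10, and

$$\Theta:=\theta^{10}<2<\rho^{10}.$$

Consequently, $\kappa:=(\theta/\rho^2)^{10}<1/2$. Define

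$$f(s)=\Theta(|s-1|-1),\qquad\psi(s)=\min\{ts,s/t\}.$$

In each pair of branches, call $\xi_\nu-a_\nu s_j$ or $\zeta_e-b_eA_e(\xi)$ the *first* branch, and call the other one the *second*. A pair is *folding* if it belongs to some $e\in E_1$ on a level divisible by 10. All other pairs are *ordinary*. Give the first and second branches the offsets

$$(-13,\ 13)\ \text{ in an ordinary pair},\qquad(2,\ -1/t)\ \text{ in a folding pair}.$$

For a row $i$ of level $j$, let $\bar U_i$ be $\varsigma_j$ times the offset of its branch. Put

$$\bar x=\max\{\bar U,0\}/t,\qquad\bar y=\max\{-\bar U,0\},$$

$$q(s)=\bar y-M\bar x+s(tM-I)\hat z/(t^2-1).$$

Apply Lemma 3.1 to $(x-\bar x,\,y-\bar y)+s_0(t\hat z,\hat z)/(t^2-1)$. It shows that $y=Mx+q(s_0)$ if and only if

$$tx-y=\bar U+Bw-s_0\hat z,\qquad x-ty=\psi(\bar U)+J,\qquad B^TJ=0, \tag{16}$$

for some $w$ and $J$. These vectors depend continuously on $(s_0,x,y)$.

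Call $(s_0,x,y)$ *admissible* if

$$s_0\in[0,1],\qquad y=Mx+q(s_0),\qquad\operatorname{res}(x,y)\le1/(2t^3).$$

Call it *reachable* if a continuous path of admissible triples joins it to $(0,\bar x,\bar y)$. Write $S_i=s_{10i}$.

**Lemma 6.1.** Let $0<\eta\le(1-2\kappa)/4$, and let $t$ be sufficiently large in terms of $\theta,\rho,\eta$. Every reachable triple satisfies

$$S_i\in[-2,4],\qquad|S_{i+1}-f(S_i)|\le\eta. \tag{17}$$

Moreover, let $\iota$ be a row of the second branch of a folding pair on level $10i$. Then

$$S_i\ge1+\eta\ \Longrightarrow\ x_\iota-y_\iota\ge\frac\eta{4t},\qquad S_i\le1-\eta\ \Longrightarrow\ x_\iota-y_\iota\le-\frac\eta{4t}. \tag{18}$$

**Proof.** In this proof, the constants in $\mathcal O(\cdot)$ depend only on $\theta$ and $\rho$. Consider an admissible triple for which all $|\xi^j_\nu|$, $|\zeta^j_e|$, and $|s_j|$ are at most 6. We prove (17)–(18), and we show that these quantities are in fact at most 5. They vanish at $(0,\bar x,\bar y)$, so the lemma then follows by continuity.

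*Branch equations.* We have

$$\psi(tx_i-y_i)-(x_i-ty_i)=(t^2-1)\min\{x_i,y_i/t\},$$

and the right side is at most $1/(2t)$ in absolute value. For a pair of branches, let $U',U''$ be their values, evaluated with the input $s_0$. Let $J',J''$ be the means of $J_i/\varsigma_j$ over their rows. Since $|U'|,|U''|\le12$, an ordinary pair satisfies

$$J'=tU'+\mathcal O(1/t),\qquad J''=\mathcal O(1/t). \tag{19}$$

For a folding pair, put $P'=\psi(2+U')$ and $P''=\psi(U''-1/t)$. Then

$$J'=P'+\mathcal O(1/t),\qquad J''=P''+1+\mathcal O(1/t),\qquad P',P''\le14/t. \tag{20}$$

On level $j$, the equations $B^TJ=0$ read

$$J_e'+J_e''=F_j,\qquad d_\nu(J'_\nu+J''_\nu)=\sum_eb_eA_{e\nu}(J_e'-J_e''). \tag{21}$$

Here, $F_{L-1}=0$ and, in terms of the quantities on level $j$,

$$F_{j-1}=\frac{\Lambda}{\rho^2p}\sum_\nu a_\nu d_\nu(J'_\nu-J''_\nu).$$

*Backward induction.* Let $X_j$ be the mean of $J_e'-J_e''$ over $e\in E_1$ on level $j$. For an ordinary pair, $J_e'-J_e''=F_j+\mathcal O(1/t)$. By (7), the contributions of the equations outside $E_1$ cancel up to $\mathcal O(1/t)$. Thus, (19) and (21) give

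$$F_{j-1}=\frac{\theta}{\omega^2\rho^2}X_j+\mathcal O(1/t). \tag{22}$$

If $10\nmid j$, then $X_j=F_j+\mathcal O(1/t)$. If $10\mid j$, put $Z_j=1-F_j$. By (20)–(21),

$$P'+P''=-Z_j+\mathcal O(1/t). \tag{23}$$

Since $P',P''\le14/t$, it follows that $|P'-P''|\le Z_j+\mathcal O(1/t)$, and so

$$|X_j+1|\le Z_j+\mathcal O(1/t).$$

On the last folding level, $Z_j=1+\mathcal O(1/t)$. If $Z_j\le3$, then ten applications of (22) give

$$1-2\kappa-\mathcal O(1/t)\le Z_{j-10}\le1+4\kappa+\mathcal O(1/t).$$

Since $\kappa<1/2$, for large $t$ we obtain

$$1/2-\kappa\le Z_j\le3 \tag{24}$$

on every folding level. By (19)–(23), all $F_j$, $J'$, and $J''$ are $\mathcal O(1)$.

*Forward induction.* Now (19) gives $U'=\mathcal O(1/t)$ for ordinary pairs; that is,

$$\xi_\nu^j=a_\nu s_j+\mathcal O(1/t),\qquad\zeta_e^j=b_eA_e(a)s_j+\mathcal O(1/t).$$

For a folding pair, $\min\{P',P''\}$ is negative and bounded, by (20), (23), and (24). Therefore, $\min\{2+U',U''\}=\mathcal O(1/t)$, which means that

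$$\zeta_e^j=|s_j-1|-1+\mathcal O(1/t). \tag{25}$$

By (7), $s_{j+1}$ equals $\theta(|s_j-1|-1)$ if $10\mid j$, and $\theta s_j$ otherwise, with an error $\mathcal O(1/t)$. Hence, $S_{i+1}=f(S_i)+\mathcal O(1/t)$.

The interval $f([-2,4])=[-\Theta,2\Theta]$ lies in the interior of $[-2,4]$. For large $t$, induction from $S_0\in[0,1]$ gives (17) and the bound 5.

*Signs.* Adding the first two equations in (16) and using admissibility gives

$$(t+1)(x_\iota-y_\iota)/\varsigma_j=U''+P''+\mathcal O(1/t),\qquad j=10i.$$

By (25),

$$U''=2\max\{S_i-1,0\}+\mathcal O(1/t),\qquad 2+U'=2\max\{1-S_i,0\}+\mathcal O(1/t).$$

If $S_i\ge1+\eta$, then $P''\ge0$, and $U''+P''\ge2\eta-\mathcal O(1/t)$. If $S_i\le1-\eta$, then $P'\ge0$, and (23)–(24) give $U''+P''\le-2\eta+\mathcal O(1/t)$. This proves (18). □

The next lemma shows that the errors in (17) do not destroy the oscillations of the iterates of $f$.

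**Lemma 6.2.** Let $1<\Theta'<\Theta$. There are integers $m'\ge m\ge1$ and a number $\delta\in(0,1]$ with the following property for all sufficiently small $\eta>0$. Let $S_0,\dots,S_{m'}$ be continuous functions on a compact interval that satisfy (17), and let the values of $S_0$ at the endpoints differ by at least $\delta$. Then:

(i) There are at least $\Theta'^m$ nonoverlapping subintervals across each of which $S_m$ changes by at least $2\delta$.

(ii) Some $S_i$ with $i<m'$ takes both a value at most $1-\eta$ and a value at least $1+\eta$.

**Proof.** Choose $m$ with $\Theta^m/4-2\ge\Theta'^m$. The iterate $f^m$ is piecewise affine, with slopes $\pm\Theta^m$ and finitely many breakpoints. Choose $\delta\le1$ smaller than all distances between these breakpoints. Then choose $m'\ge m$ with $\Theta^{m'}\delta>7$.

(i) For small $\eta$, we have $|S_m-f^m(S_0)|\le2^m\eta\le\delta/2$. The range of $S_0$ contains an interval of length $\delta/2$ on which $f^m$ is affine. So, two values of $S_m$ differ by at least $\Theta^m\delta/2-\delta$. Subdivide by the intermediate value theorem.

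(ii) Otherwise, for each $i<m'$, the function $|S_i-1|$ stays within $2\eta$ of one of the two functions $\pm(S_i-1)$. If $\delta_i$ is the absolute difference between the endpoint values of $S_i$, then $\delta_{i+1}\ge\Theta\delta_i-10\eta$. For small $\eta$, this gives $\delta_{m'}>6$, contrary to (17). □

**Theorem 6.1.** Under the assumptions of this section, let $1<\theta'<\theta$. For every sufficiently large $t$, there is a constant $K$ such that

$$T(M)\ge\theta'^{\,2L}/K.$$

**Proof.** Apply Lemma 6.2 with $\Theta'=\theta'^{10}$. Fix $\eta$ small enough for both lemmas, and then fix $t\ge2$ large enough for Lemma 6.1. Put $\mu_0=1/(6t^3)$. Since $T(M)\ge1$, we may assume that $L$ exceeds any given constant.

*Choice of the problem.* The solution $(x^*(s),y^*(s))$ of LCP$(q(s),M)$ is continuous in $s$ and equals $(\bar x,\bar y)$ at $s=0$. So, these solutions give reachable triples for $s\in[0,1]$.

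Let $i_0$ be the least multiple of $m$ with $\Theta'^{\,i_0}\ge1/\mu_0$; it is a constant. Repeated use of Lemma 6.2(i) gives at least $1/\mu_0$ nonoverlapping subintervals of $[0,1]$ across which $S_{i_0}$ changes by at least $2\delta$. One of them, say $[s',s'']$, has length at most $\mu_0$. Take

$$q=q(s''),\qquad(x^0,y^0)=(x^*(s'),y^*(s'))-(s''-s')(t\hat z,\hat z)/(t^2-1).$$

Then $y^0=Mx^0+q$ and $\operatorname{res}(x^0,y^0)\le\mu_0$. By (1), this is a valid starting point.

The segment from $(s',x^*(s'),y^*(s'))$ to $(s'',x^0,y^0)$ is admissible, and $w$ is constant on it. Hence, the starting triple is reachable, and its value of $S_{i_0}$ differs by at least $2\delta$ from the value at the solution of LCP$(q,M)$.

*The iterates oscillate.* Each component of $\Phi_{\mu_k}$ is concave. Along a Newton step, it lies above its chord and below its initial tangent. Thus, $\|\Phi_{\mu_k}\|\le4\mu_k$ on the whole step. By (1), every point of the polygon through the iterates is reachable.

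Apply Lemma 3.1 to the difference between an iterate and the solution. The vector $U$ is a weighted orthogonal projection of $z$, so (3) gives

$$\|U\|_2\le t\|z\|_2\le t^3\sqrt n\,\operatorname{res}(x^k,y^k).$$

If the two values of $S_{i_0}$ differ by $\Delta$, then

$$\|U\|_2^2\ge4pW_{10i_0}\Delta^2\ge n\Delta^2/K.$$

Therefore, there is a constant $\epsilon_0>0$ such that $\operatorname{res}(x^k,y^k)\le\epsilon_0$ implies $|\Delta|\le\delta$. Let $k_*$ be the first index with residual at most $\epsilon_0$. By (1),

$$\epsilon_0/3<\mu_k\le\mu_0\qquad(k<k_*). \tag{26}$$

Between the iterates $0$ and $k_*$, the quantity $S_{i_0}$ changes by at least $\delta$. Apply Lemma 6.2(i) to the polygon $\lfloor(L/10-i_0-m')/m\rfloor$ times in succession, and then apply (ii) to each resulting arc. At least a fraction $1/m'$ of these arcs yield the same level.

By (18), there is therefore one coordinate $\iota$ for which $x_\iota-y_\iota$ traverses the interval

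$$\mathcal I=[-\eta/(4t),\ \eta/(4t)]$$

at least $\theta'^{\,L}/K$ times. Put $z_k=x_\iota^k-y_\iota^k$, and let $\ell_k$ be the length of the part of $\mathcal I$ lying between $z_k$ and $z_{k+1}$. Then

$$\sum_{k<k_*}\ell_k\ge\theta'^{\,L}/K. \tag{27}$$

*The total linearization error is bounded.* Let $\chi_k(z)=\sqrt{z^2+4\mu_k^2}$, and put

$$\Omega_k=\chi_k(z_{k+1})-\chi_k(z_k)-\chi_k'(z_k)(z_{k+1}-z_k).$$

By (26), $\chi_k''\ge1/K$ on $\mathcal I$ for $k<k_*$. Since $\chi_k$ is convex, the integral form of the remainder gives $\Omega_k\ge\ell_k^2/K$.

Write $\varphi_k=\phi_{\mu_k}(x_\iota^k,y_\iota^k)$. The Newton equation gives

$$\phi_{\mu_k}(x_\iota^{k+1},y_\iota^{k+1})=(1-\lambda_k)\varphi_k-\Omega_k.$$

As $|\varphi_k|\le4\mu_k$,

$$\Omega_k\le\varphi_k-\varphi_{k+1}+4\lambda_k\mu_k+2(\mu_k-\mu_{k+1}).$$

Every trial value $\gamma\le2\sigma_1\lambda_k/3$ passes the test in Step 3, because

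$$4(1-\sigma_1\lambda_k)+2\sigma_2\gamma\le4(1-\sigma_2\gamma).$$

So, $\gamma_k\ge2\alpha_2\sigma_1\lambda_k/3$, and $\lambda_k\mu_k\le K(\mu_k-\mu_{k+1})$. The bound on $\Omega_k$ therefore telescopes, and

$$\sum_{k<k_*}\ell_k^2\le K. \tag{28}$$

By (27), (28), and the Cauchy–Schwarz inequality, $k_*\ge\theta'^{\,2L}/K$. Every iterate is itself a valid starting point, so (26) gives $k_*\le KT(M)$. □

**Remark 6.1.** The proof bounds the number of iterations needed to reach a fixed residual $\epsilon_0$ from a fixed $\mu_0$. Thus, the lower bound also holds for the stopping criterion of Ref. 1. It needs no complexity assumption, since any satisfiable system may be used.

## 7. Hardness in the Positive-Definite Case

We can now state the main result.

**Theorem 7.1.** For every $\epsilon\in(0,1)$, there are a rational $t>1$ and a constant $K$ such that it is NP-hard to distinguish the following two cases, for a rational symmetric $n\times n$ matrix $M$ with eigenvalues $t$ and $1/t$:

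(i) $T(M)\le K$, $\quad1/l(M)\le K$, $\quad C(M)\le K$.

(ii) $T(M)\ge n^{1-\epsilon}$, $\quad1/l(M)\ge n^{1-\epsilon}$, $\quad C(M)\ge n^{1/2-\epsilon}$.

The statement also holds with $l_0$ in place of $l$.

**Proof.** Note that $2^{1/10}<c_1/c_0$. Take $H=1$, and choose rationals with

$$\rho^{1-\epsilon/3}<\theta'<\theta<2^{1/10}<\rho.$$

By Lemma 5.1, $\mathcal A\to\theta$ and $\tau\to0$ as $t\to\infty$, uniformly over all high systems. Fix $t$ so large that $0<\mathcal A\le\rho$, $\Gamma\ge\theta'$, and Theorem 6.1 applies.

Given a system, let $L$ be the least multiple of 10 with $\rho^{2L}\ge p^{3/\epsilon}$, and form the matrix (8). This takes polynomial time. If the system is low, then Theorem 4.1 gives (i). If it is high, then Theorems 5.1 and 6.1 and (9) give

$$\min\{T(M),1/l_0(M)\}\ge(n/p)^{1-\epsilon/3}/K\ge n^{1-2\epsilon/3}/K.$$

By repeating equations beforehand, we may assume that $p$ exceeds any given constant. Then (ii) follows from Lemma 2.1(iii). Since $l\le l_0$, both cases hold for either constant. Apply Theorem 3.1. □

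For these matrices, Theorem 2.1 and Lemma 2.1 give $T(M)=\mathcal O(n)$, $1/l(M)=\mathcal O(n)$, and $C(M)=\mathcal O(\sqrt n)$. Hence, none of the three exponents can be increased.

**Corollary 7.1.** For every symmetric positive-definite matrix, $n^{-1/2}\le C_1/C_2\le n^{1/2}$. For every $\epsilon\in(0,1)$, there is a $K$ such that it is NP-hard to distinguish $C_1/C_2\le Kn^{-1/2}$ from $C_1/C_2\ge n^{1/2-\epsilon}$, even among such matrices with condition number at most $K$.

**Proof.** Use Lemma 2.1(iv), and apply Theorem 7.1 with $\epsilon/2$. □

For the two constants, a polynomial gap persists arbitrarily close to the identity in the spectral norm.

**Theorem 7.2.** For every rational $t>1$, there are $K,c>0$ such that, for rational symmetric matrices with eigenvalues $t$ and $1/t$, it is NP-hard to distinguish $1/l(M)\le K$ from $1/l(M)\ge n^c$. The same is true of $C(M)$.

**Proof.** Take $\theta=1.05$ and $H=100$. By Lemma 5.1, $|\mathcal A-\theta|\le\theta/100$, and we can fix $\rho\ge2$ so large that $\tau+\sqrt\tau\le0.01$. Then $\Gamma\ge1.02$.

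Let $L\ge2$ be least with $\rho^{2L}\ge p$, so that $n\le K\rho^{4L}$. Apply Theorems 3.1, 4.1, and 5.1, and Lemma 2.1(iii). □

**Remark 7.1.** Unless P = NP, one pair $(t,K)$ cannot serve for all $\epsilon$ in Theorem 7.1. Indeed, by (5), case (i) implies the checkable inequality $\|N\|\le\sqrt K$. System (2) reads $(I+DN)(u+v)=z$, and that inequality gives

$$\|(DN)^k\|\le\min\Big\{K^{k/2},\ \sqrt n\,\Big(\frac{t-1}{t+1}\Big)^k\Big\}.$$

Summing the Neumann series yields $C(M)=\mathcal O(n^{1/2-c})$ for some $c=c(t,K)>0$. For $\epsilon<c$ and large $n$, this excludes case (ii).

## 8. Hardness in the P-Matrix Case

Without symmetry, the hypothesis of the complexity bound is itself hard to verify, even when the bound is an absolute constant. Matrices with $l(M)>1/4$ cause no difficulty. They satisfy $\|N\|<1$ by (5), and this inequality certifies the P-property by (4). The constant $1/4$ cannot be lowered indefinitely.

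We use the standard sign characterizations (Ref. 15, Chapter 3). A matrix is a P-matrix if and only if each $u\ne0$ has an index with $u_i(Mu)_i>0$. It is a $P_0$-matrix if and only if each $u\ne0$ has an index with $u_i\ne0$ and $u_i(Mu)_i\ge0$. The proof below closes one level into a loop, in the spirit of Refs. 3–4.

**Theorem 8.1.** It is NP-hard to distinguish rational P-matrices with $l(M)\ge1/196$ from rational matrices that are not $P_0$-matrices.

**Proof.** Given a system, define $N$ on $\mathbb R^V\times\mathbb R^E$ by

$$(Nr)_\nu=1.336\,\langle r_e\rangle,\qquad(Nr)_e=A_e(r_V).$$

If $I+N$ is singular, then $1.336\,\langle A_e(\mathbf 1)\rangle=1$. In this case, the system is not low, and we output $-I$. Otherwise, we output $M=(I-N)(I+N)^{-1}$, for which (4) holds.

Suppose that the system is high. Since $1.336\,c_1>1$, there is a $c<1$ with $1.336\,c_1c>1$. Take $r_V=a$ and $r_e=c|A_e(a)|$. By (4), $u_i=0$ at the unsatisfied equations, and $u_iv_i<0$ at all other indices. Thus, $M$ is not $P_0$.

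Suppose that the system is low. Let $v=Mu$ satisfy $u_iv_i\le1/4$ for all $i$, so that $r_i^2\le(Nr)_i^2+1$. Put $X=(1+\|r_V\|^2)^{1/2}$. Maximizing a convex function over a cube gives

$$\langle|r_e|\rangle\le\Big\langle\sqrt{1+A_e(r_V)^2}\Big\rangle\le c_0X+1-c_0.$$

Consequently,

$$X^2\le2+1.336^2(0.688X+0.312)^2.$$

The right side is less than 49 at $X=7$, and its ratio to $X^2$ decreases with $X$. So, $X<7$. It follows that $\|r\|,\|Nr\|\le7$, and hence $\|(u,v)\|\le7$. By homogeneity,

$$\max_iu_iv_i\ge\|(u,v)\|^2/196$$

whenever $v=Mu$. Therefore, $M$ is a P-matrix with $l(M)\ge1/196$. □

Two questions are not answered here. The first is whether Theorem 6.1 has an analogue for the particular start $(x^0,y^0)=(0,q)$, $\mu_0=\|q\|$. The second is where, between $1/196$ and $1/4$, the problem of Theorem 8.1 becomes tractable.
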